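# Strong Regret with Combinatorial Strategies: The Price of an Approximation Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-armed bandits with arbitrary constraints on the set of arms played, and compare against the optimal *dynamic* policy. There are $K$ independent finite Markov chains. Each evolves in every slot and is observed only when played. The constraints are accessible only through a $\beta$-approximation oracle for the static maximum-weight problem. We show that the achievable performance is governed by the correlation gap $\kappa$ of the constraints. An index policy, using one oracle call per slot and time and space linear in $K$, earns the dynamic optimum up to a factor arbitrarily close to $4\beta^3\kappa^2$. When the chains are unknown, the same factor is attained with logarithmic regret that depends on no reward gap. The square is necessary: with a constant-factor oracle, every policy making polynomially many calls loses $\Omega(\kappa^2)$. A loss of $\Omega(\kappa)$ remains even with an exact oracle and known two-state chains.

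## 1. Introduction

In a combinatorial bandit problem, a decision maker repeatedly selects a feasible set of arms, called a strategy. It observes those arms and collects the sum of their rewards. Finding the best strategy is often NP-hard, so policies are built on an approximation oracle and are measured against a fraction of the best fixed strategy.

This benchmark is appropriate for i.i.d. rewards. When rewards have memory, a policy that tracks the states of the arms can earn far more than any fixed strategy. Li, Tang and Zhou (2013), after studying i.i.d. arms under arbitrary constraints, proposed the analysis of *strong regret*, which is measured against the optimal dynamic policy. They identified time and space complexity as obstacles.

The underlying question is whether a static approximation algorithm suffices to compete with a dynamic optimum. Here the constraints limit information as well as reward. A play refused today may be the one that would have revealed when the arm pays tomorrow.

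We answer the question for restless Markov arms. Our Due-Date Index (DDI) policy gives each arm its predicted reward, adds a fixed bonus when an observation of the arm is due, and passes these weights to the oracle. It loses a factor $O(\beta^3\kappa^2)$ for every constraint family and all irreducible chains. This is a constant for matroids, matchings and multi-hop channel access in unit disk networks. We then show that no efficient oracle policy has a better dependence on $\kappa$. Thus an oracle that loses only a constant against the static benchmark can force a polynomial loss against the dynamic one.

Section 2 reviews earlier work, Section 3 gives examples, and Section 4 states the model. Sections 5 and 6 treat known and unknown chains, and Section 7 gives the lower bounds. Section 8 returns to the examples and Section 9 concludes. Proofs are in the Appendix.

## 2. Related Work

Most work on combinatorial bandits uses a static benchmark. For i.i.d. arms see Gai et al. (2012), Chen et al. (2013), Li et al. (2013) and Kveton et al. (2015). Kakade et al. (2009) and Hazan et al. (2018) handle adversarial rewards with approximation oracles.

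For the dynamic benchmark, Whittle (1988) introduced the standard relaxation. Guha, Munagala and Shi (2010) obtained a $(2+\varepsilon)$-approximation for positively correlated two-state arms, with extensions to monotone bandits and multiple plays. Our linear program extends theirs. Xu and Song (2016) treat wireless interference constraints, and a recent preprint (arXiv:2612.47885) treats matchings. Each of these works is tied to a particular type of constraint. We know of no earlier upper or lower bound in this model for arbitrary constraints given by an oracle.

For unknown chains, Ortner et al. (2012) obtain $\tilde O(\sqrt n)$ strong regret, with computation exponential in the number of arms. Wang et al. (2020) obtain $\tilde O(n^{2/3})$ regret for single-play birth–death chains, given an oracle for the *dynamic* problem.

Several of our tools are borrowed. The correlation gap was named by Agrawal et al. (2010) and developed for feasibility constraints by Yan (2011) and Chekuri et al. (2014). Hong et al. (2023) guide fully observed restless arms by simulated single-arm processes. Our simulated processes are instead sampled conditionally on the real observations. The pairing of separately convex functions with martingales appears in Aumann and Hart (1986). Approximate separation follows Carr and Vempala (2002). Hiding a random set from an oracle's user is a standard lower-bound device, as in Svitkina and Fleischer (2011).

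## 3. Some Motivating Examples

### 3.1 Advertisement placement

A site displays a limited number of ads, at most one per category. Interest in each ad drifts over time and can be measured only by displaying it.

### 3.2 Channel access in multi-hop networks

An arm is a user–channel pair whose quality follows a finite-state fading model. Each user takes at most one channel, and neighboring users cannot share a channel. Sensing one pair therefore prevents both the sensing and the use of conflicting pairs.

## 4. Problem Formulation

Arm $k\in[K]$ is an irreducible Markov chain $\xi_k(t)$ with at most $S$ states and transition matrix $P_k$. The chains are independent, start from their stationary laws, and are unaffected by plays. State $i$ has a known reward $r_k(i)\in[0,1]$.

In slot $t$ the policy chooses a strategy $\mathbf s_t$ from a family $F$ of subsets of $[K]$. It then observes $\xi_k(t)$ and earns $r_k(\xi_k(t))$ for each $k\in\mathbf s_t$. We assume that $F$ contains all singletons and is closed under taking subsets. This loses nothing, since unusable arms can be deleted and extra observations ignored.

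For $w\ge0$ write $w(\mathbf s)=\sum_{k\in\mathbf s}w_k$ and $f(w)=\max_{\mathbf s\in F}w(\mathbf s)$. A *$\beta$-oracle* returns $\mathbf s\in F$ with $w(\mathbf s)\ge f(w)/\beta$. It may use randomness and remember earlier queries. An *oracle policy* accesses $F$ only through the oracle, and plays only subsets of sets that the oracle has returned.

Let $\operatorname{conv}F$ be the convex hull of the indicator vectors of strategies. Let $B(z)$ contain each arm $k$ independently with probability $z_k$. The *correlation gap* of $F$ is at most $\kappa$ if

$$E f\big(w\mathbf 1_{B(z)}\big)\ \ge\ \frac1\kappa\sum_k w_kz_k\qquad\text{for all }w\ge0,\ z\in\operatorname{conv}F.\tag{1}$$

Our policies are given $\beta$ and such a bound $\kappa$.

Let $\mathrm{OPT}(n)$ be the largest expected reward in $n$ slots of any policy that knows $F$ and all $P_k$ and has unlimited computation. The *strong $\gamma$-regret* is

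$$\mathfrak R_\gamma(n)=\frac{\mathrm{OPT}(n)}\gamma-E\sum_{t=1}^n\sum_{k\in\mathbf s_t}r_k(\xi_k(t)).$$

**Table 1. Parameters**

| Symbol | Meaning |
|---|---|
| $\varepsilon\in(0,1/100]$ | accuracy |
| $D=\lceil K/\varepsilon\rceil$ | longest scheduled wait |
| $\eta=1/(2(1+\varepsilon)\beta\kappa)$ | scaling of the schedules |
| $H=\lceil D/\eta\rceil$ | shortest horizon covered |
| $\gamma=4(1+13\varepsilon)\beta^3\kappa^2$ | approximation factor |

## 5. Due-Date Index Policy

In this section the matrices $P_k$ are known.

### 5.1 Naive methods

Dynamic programming over joint beliefs takes exponential time. Passing only the predicted rewards to the oracle can lose a factor $\Omega(K)$, even for single plays (Guha et al. 2010). A third option is to plan for each arm separately and resolve conflicts slot by slot. But a refused arm then lacks the observation on which the rest of its plan depends.

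### 5.2 The DDI policy

A *schedule* for an arm with matrix $P$ and rewards $r$ is an array $y(i,d)\ge0$, $d\in[D]$, satisfying

$$\sum_d y(j,d)=\sum_{i,d}y(i,d)P^d(i,j)\quad\text{for all }j,\qquad\quad\sum_{i,d}d\,y(i,d)\le1.\tag{2}$$

Here $y(i,d)$ is the rate of plays that see state $i$ and are followed by a wait of $d$ slots. The play rate is $x(y)=\sum y(i,d)$ and the reward rate is $R(y)=\sum y(i,d)r(i)$. Define

$$\mathrm{LP}=\max\Big\{\sum_kR(y_k):\ (x(y_k))_k\in\operatorname{conv}F\Big\}.$$

**Lemma 1.** *For every $n$, $\mathrm{OPT}(n)\le(1+\varepsilon)n\,\mathrm{LP}$. For rational input, feasible schedules $y_k^*$ of total reward rate $V\ge\mathrm{LP}/((1+\varepsilon)\beta)$ can be computed with time and oracle calls polynomial in the input size and $1/\varepsilon$. Each $y_k^*$ has at most $S+2$ nonzero entries.*

*Proof:* See Appendix A.1.

Set

$$z_k=\frac{x(y_k^*)+1/D}{1+\varepsilon},\qquad\theta_k=\frac{\eta R(y_k^*)}{z_k},\qquad y_k=\eta y_k^*.$$

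To an arm with schedule $y$ we attach a fictitious countdown $C(t)\in[D]\cup\{\infty\}$, which obeys the following *countdown rule*. If $C(t-1)>1$, then $C(t)=C(t-1)-1$. If $C(t-1)=1$, the arm makes a *request* in slot $t$, and $C(t)=d$ with probability proportional to $y(\xi(t),d)$. The pair $(\xi(0),C(0))$ has law

$$\nu(j,c)=\sum_i\sum_{d\ge c}y(i,d)P^{d-c}(i,j),\qquad\nu(j,\infty)=\Big(1-\sum_{i,d}d\,y(i,d)\Big)\pi^\circ(j),$$

where $\pi^\circ$ is the stationary law of $P$.

The countdown runs as if every request were served, so it depends on states that the policy never sees. Whenever the arm is played, the policy samples the countdown from its conditional law. One play thus repairs any number of missed observations.

**Algorithm 1 (DDI).** For each arm $k$, set $\pi_k=\pi_k^\circ$ and the due date $T_k=1$. For each state $i$, draw $c_k(i)$ from $\nu_k$ conditioned on state $i$. In each slot $t=1,2,\dots$:

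1. For each arm $k$ and each $j$ with $(\pi_kP_k)(j)>0$, draw $i$ with probability proportional to $\pi_k(i)P_k(i,j)$. Obtain the new $c_k(j)$ by applying the countdown rule to the old $c_k(i)$ with new state $j$. Then replace $\pi_k$ by $\pi_kP_k$.
2. Play the oracle's answer to the weights
$$u_k(t)=\sum_j\pi_k(j)r_k(j)+\theta_k\mathbf 1\{t\ge T_k\}.\tag{3}$$
3. If arm $k$ is played and shows state $j$, set $\pi_k$ to the point mass at $j$ and set $T_k=t+c_k(j)$.

Counting operations gives the following.

**Theorem 2.** *After preprocessing, DDI stores $O(KS^2)$ numbers. Each slot takes one oracle call and $O(KS^2)$ arithmetic operations and random draws.*

**Lemma 3.** *For every $n\ge H$, the expected reward of DDI is at least $nV/(4(1+\varepsilon)\beta^2\kappa^2)$.*

*Proof:* See Appendix A.2.

Combining Lemmas 1 and 3 gives the main upper bound.

**Theorem 4.** *For every family with correlation gap at most $\kappa$, every $\beta$-oracle, all irreducible chains and every $n\ge H$, DDI earns at least $\mathrm{OPT}(n)/\gamma$ in expectation.*

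Neither $\gamma$ nor $H$ depends on the number of states or on a mixing time.

## 6. Distribution-Free Learning Policy

Now let the $P_k$ be unknown, with mixing times at most $\tau$. That is, every row of $P_k^\tau$ is within total variation $1/4$ of $\pi_k^\circ$. The policy need not know $\tau$. In this section the oracle is an ordinary subroutine, whose answer depends only on its input and fresh randomness.

**Algorithm 2.** In epoch $e=1,2,\dots$, put $m=2^eH$.

1. Play each arm alone for $m$ consecutive slots. Close its observed sequence into a cycle, and let $\hat Q_k$ be the empirical law of the $m$ consecutive pairs. The two marginals of $\hat Q_k$ agree, so it defines a stationary irreducible chain $\hat P_k$ on the visited states.
2. Wait $m$ slots, and compute the schedules of Lemma 1 for $\hat P$.
3. Run DDI for $\hat P$ in $\lceil(K+1)2^e/\varepsilon\rceil$ blocks of $H$ slots, initializing it afresh in each block. After an observation of predicted probability zero, play nothing until the block ends.

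**Lemma 5.** *Let $\mathrm{LP}$ refer to the true chains. The expected reward per slot in a block of epoch $e$ is at least*

$$\frac{\mathrm{LP}}{4(1+\varepsilon)^4(1+4\varepsilon)\beta^3\kappa^2}-O\Big(\frac{K^3HS^2\tau}{\varepsilon m}\Big).$$

**Theorem 6.** *For all $n\ge2$, Algorithm 2 satisfies*

$$\sup\mathfrak R_\gamma(n)=O\big(\beta\kappa K^5S^2\tau\,\varepsilon^{-3}\log n\big).$$

*The supremum is over all chains with at most $S$ states and mixing time at most $\tau$.*

*Proofs:* See Appendix A.3.

The bound involves no reward gap and no minimum transition or stationary probability. Its logarithmic rate uses the slack $\varepsilon$ in $\gamma$.

## 7. Limits of Oracle Policies

In both lemmas below, $G\ge4$, $q$, $n$ and $Q$ are integers with

$$4G^2\le n\le Q\le e^{q/8}.$$

We fix an arbitrary randomized oracle policy that makes at most $Q$ calls in $n$ slots. It knows the chains and has unlimited computation.

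**Lemma 7.** *There is an instance with $K=qG^6$ identical arms of $G^4$ states, correlation gap at most $3G$, and a $20$-oracle, on which the policy's expected reward is at most $800\,\mathrm{OPT}(n)/G^2$.*

*Proof:* See Appendix A.5.

The oracle in Lemma 7 remembers its earlier solutions. The next bound needs neither memory nor approximation.

**Lemma 8.** *There is an instance with $K=qG^4$ identical positively correlated two-state arms, correlation gap at most $3G$, and an exact deterministic memoryless oracle, on which the policy's expected reward is $O(\mathrm{OPT}(n)/G)$.*

*Proof:* See Appendix A.6.

The allowed budget $e^{q/8}$ exceeds every polynomial in $K$ if $q\to\infty$ with $G$ fixed. The same holds if $q=\lceil\ln^2G\rceil$ and $G\to\infty$. With Theorem 4, this proves the following.

**Theorem 9.** *Consider oracle policies that make polynomially many calls in $K$, $S$ and $n$, on horizons $n\ge H$. For every fixed $\beta\ge20$, the best approximation factor that they can guarantee on all instances of correlation gap at most $\kappa$ is $\Theta(\kappa^2)$. For exact oracles it is $\Omega(\kappa)$. With no restriction on $\kappa$, these factors are at least $K^{1/3-o(1)}$ and $K^{1/4-o(1)}$, respectively.*

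## 8. The Examples Revisited

A family is a *$p$-system* if, within any set of arms, the sizes of the maximal feasible subsets differ by a factor of at most $p$. Matroids have correlation gap at most $e/(e-1)$, and $p$-systems have correlation gap at most $p+1$ (Yan 2011).

### 8.1 Advertisement placement

The constraint is a matroid, so the greedy oracle is exact. For small $\varepsilon$, Theorems 4 and 6 hold with $\gamma<10.1$. If the arms are ad–position pairs that must form a matching, then $p=2$ and $\gamma$ is arbitrarily close to $36$.

### 8.2 Channel access in multi-hop networks

Suppose the users form a unit disk graph. At most six mutually compatible pairs conflict with a given user–channel pair: five at neighboring users and one at the same user. The family is therefore a $6$-system. Hence $\kappa\le7$, and greedy selection is a $6$-oracle. DDI earns a constant fraction of the optimal dynamic throughput for any numbers of users, channels and fading states.

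## 9. Conclusion and Discussion

A static approximation oracle competes with the optimal dynamic policy at a price that is quadratic in the correlation gap, and this order is optimal. An index policy with linear cost in the number of arms attains it.

We have not determined the best dependence on $\beta$. For exact or memoryless oracles, our bounds leave the price between $\kappa$ and $\kappa^2$. The polynomial in Theorem 6 is not optimized. The analysis also requires that a play reveal the full state of the arm.

## References

- Agrawal, S., Y. Ding, A. Saberi, Y. Ye. 2010. Correlation robust stochastic optimization. *SODA*.
- Aumann, R., S. Hart. 1986. Bi-convexity and bi-martingales. *Israel J. Math.* 54.
- Carr, R., S. Vempala. 2002. Randomized metarounding. *Random Structures & Algorithms* 20.
- Chekuri, C., J. Vondrák, R. Zenklusen. 2014. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.* 43.
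- Chen, W., Y. Wang, Y. Yuan. 2013. Combinatorial multi-armed bandit: General framework and applications. *ICML*.
- Daskalakis, C., Q. Pan. 2017. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. *COLT*.
- Gai, Y., B. Krishnamachari, R. Jain. 2012. Combinatorial network optimization with unknown variables. *IEEE/ACM Trans. Networking* 20.
- Guha, S., K. Munagala, P. Shi. 2010. Approximation algorithms for restless bandit problems. *J. ACM* 58.
- Hazan, E., W. Hu, Y. Li, Z. Li. 2018. Online improper learning with an approximation oracle. *NeurIPS*.
- Hong, Y., Q. Xie, Y. Chen, W. Wang. 2023. Restless bandits with average reward: Breaking the uniform global attractor assumption. *NeurIPS*.
- Kakade, S., A. Kalai, K. Ligett. 2009. Playing games with approximation algorithms. *SIAM J. Comput.* 39.
- Kveton, B., Z. Wen, A. Ashkan, C. Szepesvári. 2015. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*.
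- *Learning restless matchings: Dynamic-oracle regret and efficient approximation.* arXiv:2612.47885.
- Li, X.-Y., S. Tang, Y. Zhou. 2013. Towards distribution-free multi-armed bandits with combinatorial strategies. arXiv.
- Ortner, R., D. Ryabko, P. Auer, R. Munos. 2012. Regret bounds for restless Markov bandits. *ALT*.
- Svitkina, Z., L. Fleischer. 2011. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM J. Comput.* 40.
- Wang, S., L. Huang, J. Lui. 2020. Restless-UCB, an efficient and low-complexity algorithm for online restless bandits. *NeurIPS*.
- Whittle, P. 1988. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.* 25A.
- Xu, X., M. Song. 2016. Approximation algorithms for wireless opportunistic spectrum scheduling in cognitive radio networks. *INFOCOM*.
- Yan, Q. 2011. Mechanism design via correlation gap. *SODA*.

## Appendix

The set $\operatorname{conv}F$ is down-closed and contains $\mathbf 1/K$. Hence

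$$x\in a\operatorname{conv}F\quad\Longrightarrow\quad x+b\mathbf 1\in(a+Kb)\operatorname{conv}F\qquad(a,b\ge0).\tag{4}$$

In particular, the vector $z$ of Section 5.2 lies in $\operatorname{conv}F$.

### A.1 Proof of Lemma 1

**1. From a policy to a schedule.** Let $n$ be a multiple of $D$. Consider a rule that decides when to play one stationary arm, using its earlier observations of that arm and independent randomness. Suppose it makes $\alpha n$ plays and earns $\rho n$ in expectation. We claim that some schedule has

$$x(y)\le\alpha+1/D,\qquad R(y)\ge\rho.\tag{5}$$

Mark the slots $0,D,2D,\dots,n$ and all slots with a play. List the marks as $0=t_0<\dots<t_J=n$, and put

$$y(i,d)=\tfrac1nE\,\#\{l<J:\ \xi(t_l)=i,\ t_{l+1}-t_l=d\}.$$

Then $\sum d\,y(i,d)=1$. The gap $t_{l+1}-t_l$ is determined by the states up to $t_l$ and the independent randomness. By the strong Markov property, the right side of the equality in (2) is $\frac1nE\#\{l\ge1:\xi(t_l)=j\}$. The left side is $\frac1nE\#\{l<J:\xi(t_l)=j\}$. These agree because $\xi(0)$ and $\xi(n)$ have the same law. The marks with $l\ge1$ consist of all plays and at most $n/D$ other slots, which gives (5).

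**2. The upper bound.** Repeating a policy $D$ times with fresh memory preserves its average reward, so we may assume that $D$ divides $n$. Apply (5) to each arm, regarding the other arms as independent randomness. The vector $(\alpha_k)$ lies in $\operatorname{conv}F$. By (4), dividing the schedules by $1+\varepsilon$ makes them feasible.

**3. Computation.** Write the coupling constraint as $x(y_k)\le\sum_{\mathbf s\ni k}p_{\mathbf s}$, with $p\ge0$ and $\sum p_{\mathbf s}\le1$. The dual minimizes $v+\sum_kg_k$ over $v,g,\lambda\ge0$ and free $h$, subject to

$$\lambda_k+dg_k+h_k(i)-\sum_jP_k^d(i,j)h_k(j)\ge r_k(i)\quad\forall k,i,d,\qquad\lambda(\mathbf s)\le v\quad\forall\mathbf s\in F.$$

Add the constraint $v+\sum g_k\le V_0$ and run the ellipsoid method, checking $\lambda(\mathbf s)\le v$ only for the oracle's answer to $\lambda$. If a point is accepted, replacing $v$ by $\beta v$ makes it dual feasible, so $\mathrm{LP}\le\beta V_0$. Otherwise the polynomially many constraints generated are infeasible. The primal restricted to the corresponding strategies then has value above $V_0$.

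Start at $V_0=K$, where a point must be accepted, and divide by $1+\varepsilon$ until the second outcome occurs. The restricted primal then has value at least $\mathrm{LP}/((1+\varepsilon)\beta)$. This takes polynomially many trials, because $\mathrm{LP}$ is at least the largest stationary mean reward, which has polynomial bit length. (If that mean is zero, there is nothing to compute.)

Finally, for each arm maximize $R(y)$ subject to (2) and to not increasing $x(y)$. A basic optimal solution has at most $S+2$ nonzero entries. ∎

### A.2 Proof of Lemma 3

**1. The countdown is stationary.** The measure $\nu$ has total mass one. Starting from $\nu$, the probability of a request in the next slot, with state $j$, is

$$\sum_{j'}\nu(j',1)P(j',j)=\sum_{i,d}y(i,d)P^d(i,j)=\sum_dy(j,d).$$

In particular, the countdown rule is almost surely well defined. With $\nu(\cdot,D+1)=0$, the mass at $(j,c)$ after one step is

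$$y(j,c)+\sum_{j'}\nu(j',c+1)P(j',j)=\nu(j,c).$$

The part with $c=\infty$ is also invariant. Thus $\nu$ is stationary, and by irreducibility its first marginal is $\pi^\circ$. In every slot a request has probability $x(y)$, and

$$E\big[\mathbf 1\{\text{request at }t\}\,r(\xi(t))\big]=R(y).\tag{6}$$

**2. An equivalent model.** Imagine that the independent chains $(\xi_k,C_k)$ are generated in advance, and that a play reveals both coordinates. The first coordinate moves by $P_k$ regardless of the second. So $\pi_k$ is the conditional law of the state in this model too. Also, $C_k(t-1)$ and $\xi_k(t)$ are independent given $\xi_k(t-1)$ and the earlier observations.

By induction on the time since the last play, the sample $c_k(j)$ has the law of $C_k(t)$ given the last observed pair and $\xi_k(t)=j$. The samples influence no decision until the arm is played. Hence the plays and recorded pairs have the same joint law in both models. We analyze the imagined one.

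**3. Bounding the bonuses.** Call arm $k$ *due* in slot $t$ if $t\ge T_k$. After a play, $T_k$ is the time of the next request. This has two consequences:

- An arm that makes a request is due.
- If $\sigma<\sigma'$ are consecutive plays of an arm and it is due at $\sigma'$, then $(\sigma,\sigma']$ contains a request.

So the expected number of due plays of arm $k$ is at most $1+n\eta x(y_k^*)$. Since $n\eta\ge D$, this is at most $n\eta(1+\varepsilon)z_k$. As $\sum\theta_kz_k=\eta V$,

$$E\sum_{t\le n}\sum_{k\in\mathbf s_t}\theta_k\mathbf 1\{k\text{ due at }t\}\le(1+\varepsilon)\eta^2nV.\tag{7}$$

**4. A separately convex minorant.** The policy makes the weights $u_k(t)$ dependent, so (1) does not apply to them directly. We compare them with independent weights.

Discard the arms with $\theta_k=0$, which can only lower $f$. For a vector $m\ge0$, let the $U_k$ be independent, with

$$U_k=\max(m_k,\theta_k)\ \text{ with probability }\min(1,m_k/\theta_k),\qquad U_k=0\ \text{ otherwise}.$$

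Put $\Phi(m)=Ef(U)$.

The function $\Phi$ is convex in each coordinate. Indeed, $g(v)=Ef(v,U_{-k})$ is convex. As a function of $m_k$, $\Phi$ equals the chord of $g$ on $[0,\theta_k]$, and equals $g$ beyond $\theta_k$. It is therefore the maximum of $g$ and the line extending that chord.

Fix $t$, and let $\rho_k=\mathbf 1\{C_k(t-1)=1\}\,r_k(\xi_k(t))$. For $0\le l<t$, let $\mathcal H_l$ consist of the history through slot $l$ and the choice of $\mathbf s_{l+1}$. Put $m_k(l)=E[\rho_k\mid\mathcal H_l]$.

All choices depend only on past observations and independent randomness. So, given $\mathcal H_l$, the future trajectories of the arms are independent, each with a law determined by its last observation. In passing from $m(l)$ to $m(l+1)$, only the coordinates in $\mathbf s_{l+1}$ change, and each becomes a function of its own arm's new observation. These changes are conditionally independent and have mean zero. Jensen's inequality, applied one coordinate at a time, gives

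$$E\Phi(m(t-1))\ge\Phi(m(0)).$$

By (6), $m_k(0)=\theta_kz_k$. Therefore (1) gives

$$\Phi(m(0))=Ef\big(\theta\mathbf 1_{B(z)}\big)\ge\eta V/\kappa.$$

At the other end, $m_k(t-1)$ is at most the predicted reward in (3), and it is zero unless $k$ is due. For $m=m(t-1)$, every outcome of $U$ thus satisfies $U\le u(t)$ coordinatewise. We conclude that

$$Ef(u(t))\ge\eta V/\kappa.\tag{8}$$

**5. Combining the bounds.** The oracle's answer has weight at least $f(u(t))/\beta$. Its conditional expected reward is its weight minus its bonuses. By (7) and (8), the total expected reward is at least

$$nV\Big(\frac\eta{\beta\kappa}-(1+\varepsilon)\eta^2\Big)=\frac{nV}{4(1+\varepsilon)\beta^2\kappa^2}.\qquad∎$$

### A.3 Proofs of Lemma 5 and Theorem 6

Write $h^2(\mu,\mu')=\frac12\sum(\sqrt\mu-\sqrt{\mu'})^2$. For $0\le Z\le b$, the triangle inequality in $\ell_2$ gives $\sqrt{E_\mu Z}\le\sqrt{E_{\mu'}Z}+\sqrt{2b}\,h(\mu,\mu')$. Hence

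$$E_\mu Z\le(1+\varepsilon)E_{\mu'}Z+4b\,h^2(\mu,\mu')/\varepsilon.\tag{9}$$

We also use two subadditivity facts (Daskalakis and Pan 2017). For product laws, $h^2$ is at most the sum over the factors. For two Markov path laws, $h^2$ is at most the sum of $h^2$ over the marginals of consecutive pairs.

**1. Estimation.** Fix an arm, with true pair law $Q$. Let $\tilde Q$ be the empirical law of its $m-1$ observed pairs. After $l$ steps, the distance to stationarity is at most $2^{-\lfloor l/\tau\rfloor}$. So two indicators of the pair $(i,j)$ at lag $l\ge1$ have covariance at most $Q(i,j)2^{-\lfloor(l-1)/\tau\rfloor}$. Summing,

$$\operatorname{Var}\tilde Q(i,j)\le\frac{5\tau Q(i,j)}{m-1}.$$

Now use $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$ to compare $\tilde Q$ with $Q$. Use $(\sqrt a-\sqrt b)^2\le|a-b|$ and $\|\hat Q-\tilde Q\|_1\le2/m$ to compare $\hat Q$ with $\tilde Q$. This gives $Eh^2(Q,\hat Q)=O(S^2\tau/m)$.

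Let $\Delta$ be $h^2$ between the stationary laws of all arms over $H$ slots under $P$ and under $\hat P$. By subadditivity,

$$E\Delta=O(KHS^2\tau/m).\tag{10}$$

**2. The estimated program.** Take optimal schedules for $P$, with rates $x_k$ and $R_k$. Run arm $k$ alone for $D$ slots, maintaining the countdown of its schedule as in Algorithm 1 and playing whenever it is due. Stop after an observation that is impossible under $P$. By Steps 1–3 of A.2, under $P$ this rule has play rate at most $x_k+1/D$ and reward rate at least $R_k$.

Transfer both rates to $\hat P$ by (9), and apply (5). This yields schedules for $\hat P$ with

$$\hat x_k\le(1+\varepsilon)x_k+\frac3D+\frac{4\Delta}\varepsilon,\qquad\hat R_k\ge\frac{R_k}{1+\varepsilon}-\frac{4\Delta}\varepsilon.$$

By (4), they become feasible after division by $1+4\varepsilon+4K\Delta/\varepsilon$. Since $\mathrm{LP}\le K$, the estimated program has value

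$$\widehat{\mathrm{LP}}\ge\frac{\mathrm{LP}}{(1+\varepsilon)(1+4\varepsilon)}-\frac{8K^2\Delta}\varepsilon.\tag{11}$$

**3. One block.** Condition on the epoch's exploration data. Under the stationary law of $\hat P$, Lemmas 1 and 3 give reward per slot at least $\widehat{\mathrm{LP}}/(4(1+\varepsilon)^2\beta^3\kappa^2)$. By (9), passing to the stationary law of $P$ costs a factor $1+\varepsilon$ and an additive $4K\Delta/\varepsilon$.

The block starts at least $m$ slots after the exploration. Its conditional law is therefore within total variation $K2^{-\lfloor m/\tau\rfloor}\le2K\tau/m$ of the stationary law. This costs at most $2K^2\tau/m$ per slot. Together with (10) and (11), this proves Lemma 5.

**4. Summing over epochs.** Suppose slot $n$ lies in epoch $e$. At most $(K+1)H(2^{e+1}-2)$ slots so far lie outside blocks, while $n\ge(K+1)H(2^e-2)/\varepsilon$. So complete blocks cover at least $(1-2\varepsilon)n-O(KH)$ slots.

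There are $O(\log n)$ epochs, each with $O(Km/\varepsilon)$ block slots. The error terms of Lemma 5 therefore total $O(K^4HS^2\tau\varepsilon^{-2}\log n)$. Theorem 6 now follows from Lemma 1, from $H=O(\beta\kappa K/\varepsilon)$, and from

$$\frac{(1+\varepsilon)^5(1+4\varepsilon)}{1-2\varepsilon}\le1+13\varepsilon.\qquad∎$$

### A.4 Tools for the lower bounds

A sum $Z$ of independent $[0,1]$-valued variables satisfies $Ee^Z\le e^{2EZ}$ and $Ee^{-Z}\le e^{-EZ/2}$. Therefore

$$\Pr(Z>2EZ+a)\le e^{-a},\qquad\Pr(Z<EZ/2-a)\le e^{-a}.\tag{12}$$

**Lemma 10.** *Let $w\ge0$, let $O$ be the $q$ heaviest arms, let $W\supseteq O$, and put $W'=W\setminus O$. Let $\Gamma$ contain each arm independently with probability $\delta\le1/4$. Each of the following fails with probability at most $e^{-q/2}$:*

$$\text{(a)}\ \ w(\Gamma\cap W)\le w(O)+2\delta w(W'),\qquad\text{(b)}\ \ 2w(\Gamma\cap W)\ge\delta w(W')-w(O).$$

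*Proof.* Let $b$ be the smallest weight in $O$. The case $b=0$ is trivial. Otherwise put $Z=\sum_{k\in\Gamma\cap W}\min(w_k/b,1)$. Then $w(\Gamma\cap W)\le w(O)-qb+bZ$ and $EZ=\delta(q+w(W')/b)$. The upper tail in (12) with $a=q/2$ gives (a). For (b), apply the lower tail to $w(\Gamma\cap W')/b$ and use $qb\le w(O)$. ∎

**Lemma 11.** *Partition the arms into $G$ classes, and let $c$ be a positive integer. Every set $B$ has a subset of at most $c$ arms from one class with weight at least $w(B)/(G+|B|/c)$. If all sets of at most $c$ arms from one class are feasible, and all strategies have size at most $N$, then the correlation gap is at most $G+(N+1)/c$.*

*Proof.* Let $v$ be the weight of the best such subset. A class containing $n_l$ members of $B$ contributes at most $v(1+n_l/c)$ to $w(B)$. Summing over classes gives the first claim. For $z\in\operatorname{conv}F$ and $B=B(z)$, we have $E[\,|B|\mid k\in B]\le N+1$. By Jensen's inequality,

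$$Ef(w\mathbf 1_B)\ge\sum_kw_kz_k\,E\Big[\frac1{G+|B|/c}\,\Big|\,k\in B\Big]\ge\frac{\sum_kw_kz_k}{G+(N+1)/c}.\qquad∎$$

### A.5 Proof of Lemma 7

**1. The arms.** Each arm has its own clock modulo $G^2$. The clock divides time into *frames* of $G$ *windows*, and each window has $G$ slots. At the start of a frame, one of its windows is chosen uniformly to be *hot*. At the start of each window, one of its slots is chosen uniformly. The arm pays $1$ in the chosen slot of the hot window, and $0$ otherwise.

The state consists of the clock and the two current choices. This chain is irreducible, with uniform stationary law. We call an arm hot during its hot window.

**2. The family.** Define parameters for two types:

$$(\delta_1,m_1)=(1/G,\ qG),\qquad(\delta_2,m_2)=(1/G^2,\ qG^2).$$

For each type $a$, independently draw the following *containers*:

- sets $\Gamma_{a,1},\dots,\Gamma_{a,Q}$, each containing every arm independently with probability $\delta_a$;
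- the classes of a uniformly random coloring of the arms with $1/\delta_a$ colors.

A set is feasible if it has at most $q$ arms, or if it has at most $3m_a$ arms and lies in a container of type $a$. All strategies have size at most $3qG^2$. Lemma 11, applied to the coloring of type 1, bounds the correlation gap by $3G$ for every outcome.

**3. The optimum is large.** Some color class of type 2 has at least $qG^4$ arms. Choose a subset $J$ of it with $\lfloor qG^4/6\rfloor$ arms, and learn their clocks in the first $G^2$ slots.

In each frame, an arm of $J$ *needs* at most three slots: the start of the frame, the start of the hot window, and the paying slot. A play in each of the first two reveals the next. In each slot, play all arms of $J$ known to need it, unless there are more than $3qG^2$.

For a given arm and slot, the expected number of other arms of $J$ that need the slot is at most $qG^2/2$. This number is independent of the given arm. By Markov's inequality, it reaches $3qG^2$ with probability at most $1/6$. So each payment of an arm of $J$ after slot $2G^2$ is collected with probability at least $1/2$. Hence

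$$\mathrm{OPT}(n)\ge\frac n2\cdot\frac{|J|}{G^2}\cdot\frac12\ge\frac{qG^2n}{28}.\tag{13}$$

**4. The oracle.** On the $l$-th query $w$, let $O$ be the $q$ heaviest arms and $W_{a,l}$ the $m_a/\delta_a$ heaviest arms, with ties broken by index. Put $A_{a,l}=\Gamma_{a,l}\cap W_{a,l}$. The *candidate* is the heaviest among $O$ and the sets $A_{a,j}$ with $a\in\{1,2\}$ and $j\le l$.

The oracle returns the candidate if it is a feasible $20$-approximation, and an optimal strategy otherwise. After $Q$ queries it is exact. It is thus always a valid $20$-oracle.

We analyze the *ideal run*, in which the candidate is always returned. We include all clocks and all sets $A_{a,j}$ generated so far in its history. Condition on this history when query $l$ is chosen. The unrevealed part of each container of type $a$ is then dominated by an independent $\delta_a$-sample. Require the following events:

- Lemma 10(a) holds, with $W=W_{a,l}$, for the unrevealed part of every container of type $a$;
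- Lemma 10(b) holds for each fresh container $\Gamma_{a,l}$;
- $|A_{a,l}|\le3m_a$ for both types.

Each individual event fails with probability at most $e^{-q/2}$.

Let $v$ be the candidate's weight, and fix $a$ and $W=W_{a,l}$. By (b), $\delta_aw(W')\le3v$, and so $\delta_aw(W)\le4v$. A feasible subset of a container of type $a$ splits into three parts:

- Its previously revealed part has weight at most $v$.
- Its unrevealed part inside $W$ has weight at most $7v$, by (a).
- Its remaining arms number at most $3m_a$, and each weighs at most $w(W)/|W|$. Together they weigh at most $12v$.

The candidate is therefore a feasible $20$-approximation. If the required events hold for all queries, the real and ideal runs coincide.

**5. The ideal run earns little.** Let $Y_t$ be the set of arms that are hot at $t$ and were played earlier in their current frame. Let $Y'_t$ be the set of arms that pay at $t$ and were played earlier in their current window.

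Fix a query $l$ and a slot $t$ whose play comes after that query. Condition on the history when the query is chosen. Choices not yet observed are independent and uniform, and $\Gamma_{a,l}$ is fresh. An arm already known to be hot at $t$ belongs to $Y_t$, and an arm already known to pay at $t$ belongs to $Y'_t$. An arm whose hot window is unknown is hot at $t$ with probability $1/G$ and pays with probability $1/G^2$. An arm known to be hot, whose chosen slot is unknown, pays with probability $1/G$.

The following counts are thus conditionally sums of independent indicators.

| Count at slot $t$ | Upper bound on its conditional mean |
|---|---|
| hot arms in $A_{2,l}$ | $\lvert Y_t\rvert/G^2+qG$ |
| paying arms in $A_{1,l}$ | $\lvert Y'_t\rvert/G+q$ |
| paying arms in $A_{2,l}$ | $\lvert Y'_t\rvert/G^2+\lvert Y_t\rvert/G^3+q$ |

Require also that each count is at most twice its conditional mean plus $q$. By (12), each requirement fails with probability at most $e^{-q}$.

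Suppose all required events hold. Every played set has at most $q$ arms or lies in some $A_{a,l}$. There are at most $3qG^2n$ plays of arms, and a hot window lasts $G$ slots, so

$$\sum_t|Y_t|\le3qG^3n.$$

By the first row of the table and $|A_{1,l}|\le3qG$, at most $2|Y_t|/G^2+3qG$ hot arms are played in slot $t$. These numbers sum to at most $9qGn$. Each membership in some $Y'_t$ can be charged to a distinct play of a hot arm, so

$$\sum_t|Y'_t|\le9qGn.$$

By the last two rows, the total reward is at most

$$\sum_t\Big(\frac{2|Y'_t|}G+\frac{2|Y_t|}{G^3}+3q\Big)\le27qn.$$

**6. Conclusion.** The probability that some required event fails is at most

$$Q\,(2Q+G+G^2+4+3n)\,e^{-q/2}\le\frac6{Q^2}\le\frac1{3G^2}.$$

The real run never earns more than $3qG^2n$. Its expected reward, averaged over the containers, is therefore at most $28qn$. Fix containers for which this bound holds. By (13), the ratio is at least $G^2/784$. ∎

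### A.6 Proof of Lemma 8

**1. The instance.** In each slot, each arm is redrawn with probability $1/G$ and otherwise keeps its state. A redrawn arm is good, with reward $1$, with probability $1/G^2$. Otherwise it has reward $0$.

Arrange the arms in $G^2$ rows and $G$ columns, with $qG$ arms in each cell. A member of $F_0$ consists of a main part and at most $q$ extra arms. The main part is either a subset of a row or a set of at most $qG$ arms from one column.

Independently put each arm into one of the sets $E_1,\dots,E_G$, each with probability $1/(8G^2)$, or else into none. Let $\Gamma=\bigcup_lE_l$. Form $F$ by adding to $F_0$:

- the subsets of each $E_l$ of size at most $qG^2$;
- the subsets of $\Gamma$ of size at most $qG/8$.

By Lemma 11, the correlation gap is at most $3G$. Fix a deterministic exact oracle for $F_0$. The oracle for $F$ returns the same answer whenever it is optimal in $F$, and a fixed optimum otherwise.

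**2. The added sets stay hidden.** Run the policy on $F_0$, so that its queries are independent of the $E_l$. Fix a query $w$, with $O$ its $q$ heaviest arms. Lemma 10(a) with $W=[K]$ gives

$$w(E_l)\le w(O)+\frac{w([K]\setminus O)}{4G^2}.$$

Some row together with $O$ has at least this weight.

Next let $W$ be the $qG^2$ heaviest arms. An arm outside $W$ weighs at most $2w(W')/(qG^2)$. By Lemma 10(a), every subset of $\Gamma$ of size at most $qG/8$ weighs at most

$$w(O)+\frac{w(W')}{4G}+\frac{w(W')}{4G}.$$

By Lemma 11 applied to $W'$, some member of $F_0$ has at least this weight. So the runs on $F$ and $F_0$ agree, except with probability at most $Q(G+1)e^{-q/2}$. The exceptional event contributes at most $qn$ to the expected reward.

**3. Every policy earns little on $F_0$.** Call an arm *found* if it is good and has been played since its last redraw, counting the current slot. Attribute it to the first such play. A first play finds its arm with conditional probability $1/G^2$.

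Column parts and extra arms account for at most $qG+q$ plays per slot. A found arm avoids each later redraw with probability $1-1/G$. So at any time, the expected number of found arms attributed to these plays is at most $2q$.

Let $X_c(t)$ count the found arms in column $c$ that are attributed to row parts. Given the past, it is dominated by the independent sum

$$\mathrm{Bin}\big(X_c(t-1),\,1-1/G\big)+\mathrm{Bin}\big(qG,\,1/G^2\big).$$

By induction, $Ea^{X_c(t)}\le e^{q(a-1)}$ for all $a\ge1$. The number of good arms in a row satisfies the same bound. Taking $a=e$, the expected maximum of these $G+G^2$ variables is at most $2q+\ln(2G^2)\le3q$.

A slot therefore earns at most $q+2q+3q$ in expectation. With Step 2, the policy's expected reward on $F$ is at most $7qn$, averaged over the sets $E_l$.

**4. The optimum is large.** By (12), with probability at least $1/2$ we have $|\Gamma|\ge qG^3/32$ and $|E_l|\le qG^2$ for all $l$. On this event, use phases of $2G$ slots. First play $E_1,\dots,E_G$. Then, for $G$ slots, play up to $\lfloor qG/8\rfloor$ of the arms that were seen to be good.

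The number of arms seen to be good is binomial with mean at least $qG/32\ge4$. So $\Omega(qG)$ arms are selected in expectation. Each avoids a redraw for the rest of the phase with probability at least $(1-1/G)^{2G}\ge1/16$. Hence $\mathrm{OPT}(n)=\Omega(qGn)$.

Conditioned on the same event, the policy's expected reward is at most $14qn$. Fixing an outcome in the event for which this bound holds completes the proof. ∎
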